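# Learning below the Noise Floor: An Exact Theory of Feature Emergence in Neural Low-Degree Filtering

Claude

*Autonomous unpublished manuscript*

## Abstract

Neural Low-Degree Filtering (Neural LoFi) builds each layer from the leading eigenvectors of a label-weighted moment operator. A feature is expected to emerge when its correlation with the label exceeds the sampling noise, and the eigenvectors found before that point are regarded as uninformative. We ask what they actually contain. For rotation-invariant kernels on the sphere, general labels and polynomial sample sizes, we determine the outliers of the operator and the overlaps of their eigenvectors. Emergence turns out to be driven by the sum of two terms, one from the mean of the operator and one from its variance. When the mean is negligible, the filter performs PCA on the covariance weighted by the *squared* label. It then obeys the spiked-covariance formulas, with an aspect ratio set by the activation and independent of the sample size. Depth makes these noisy features exact: two layers learn every Hermite-type single-index target of even degree $k\ge6$ from $\widetilde O(d^2)$ samples, even when the first population operator is identically zero.

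## 1 Introduction

A theory of feature learning should say which features a network acquires and how much data each one costs. Spectral surrogates make this question concrete, since they replace training by the diagonalization of an explicit random matrix. In Neural LoFi, introduced by Dandi, Vilucchio, Arnaboldi, Tabanelli and Krzakala [1], a layer with representation $z(x)$ keeps the eigenvectors of largest absolute eigenvalue of

$$\widehat C=\frac1n\sum_{\mu=1}^n y_\mu\, z(x_\mu)z(x_\mu)^\top ,$$

and passes the resulting features through a random nonlinear lift.

Existing analyses split $\widehat C$ into a signal, its expectation, and a noise [1–3]. A feature emerges when the signal rises above the noise floor. Accordingly, a linear first layer is expected to recover nothing from a target of information exponent at least three [1, App. E]. Reaching such targets is thought to require label transformations, several passes, or a backward correction [1, 4]. The algorithm, however, returns eigenvectors whether or not there is a signal, and the next layer uses them. This suggests a question:

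*What does Neural LoFi learn below its own noise floor, and can later layers use it?*

In this work we answer the question by solving the first layer at the scale of the noise. The solution leads to two lessons.

First, **emergence has two sources**. Let $D$ be the dimension of the lowest harmonic component of the kernel, and $\omega$ the fraction of the activation's energy in that component. Take a unit-variance feature $\varphi$ in that component, and put $\rho=\mathbb E[y\varphi^2]$ and $\kappa=\mathbb E[y^2\varphi^2]$. The feature emerges when

$$|\rho|\sqrt{\frac nD}+\frac{\kappa-1}{\sqrt\omega}>1. \tag{1}$$

The first term is the signal-to-noise ratio of [1]. The second is new. It survives at $\rho=0$ and does not decay with $n$.

Second, **depth denoises**. A feature that emerges through the second term keeps a constant fraction of noise. A quadratic lift, however, produces about $2d$ such features at once, and the next layer averages their errors away. The resulting sample complexity does not depend on the information exponent.

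Section 2 states the outlier law and Section 3 draws its consequences. Section 4 treats the two-layer network. The appendices contain the proofs.

## 2 Neural LoFi at the noise floor

### 2.1 Setting and a guiding computation

Inputs are uniform on the sphere of radius $\sqrt d$ in $\mathbb R^d$, and $d\to\infty$. We use the infinite-width form of the algorithm [1, App. G]. Let $\phi_j(x)\in\mathbb R^{D_j}$ be an orthonormal basis of the spherical harmonics of degree $j$, so that $\|\phi_j(x)\|^2=D_j$.

**Assumption 1 (Lift).** For a fixed $q\ge1$,
$$z(x)=\big(\sqrt{\omega_j/D_j}\,\phi_j(x)\big)_{j\ge q},\qquad \omega_j\ge0,\quad \sum_j\omega_j=1,\quad \omega_q\to\omega\in(0,1].$$
Moreover $\|z(x)-z(x')\|\le L\|x-x'\|/\sqrt d$ for a constant $L$.

Up to isometry, this is the lift by a Lipschitz activation with weights on the unit sphere, after removing the harmonics of degree below $q$ and normalizing. Three examples are useful.

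| Activation | $q$ | $\omega$ |
|---|---|---|
| linear | 1 | $1$ |
| $\sin(\nu t)$ | 1 | $\nu^2/\sinh\nu^2$ |
| ReLU without degrees 0 and 1, as in [1, App. F] | 2 | $1/(\pi-2)$ |

Write $D=D_q$ and $\Sigma=\mathbb E[zz^\top]$, and let $P$ project onto the degree-$q$ block.

**Assumption 2 (Data).** The samples are i.i.d., with $\mathbb Ey=0$, $\mathbb Ey^2=1$ and $\|y\|_{L^m}\le Cm^\gamma$ for all $m\ge1$ and some $\gamma>0$. The sample size satisfies $D(\log d)^{4\gamma+9}\le n\le d^C$.

We rescale the operator so that its noise has order one, and define
$$X=\sqrt{nD/\omega_q}\;\widehat C,\qquad A=\mathbb EX,\qquad V=\mathbb E[y^2\phi_q\phi_q^\top].$$
The matrix $V$ is extended by zero outside the degree-$q$ block. Call a sequence of deterministic self-adjoint operators $\Delta$ *thin* if $\|\Delta\|=O(1)$ and $\operatorname{Tr}(\Sigma\Delta^2)\to0$. Every bounded sequence of rank $o(D)$ is thin.

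**Assumption 3 (Signal).** $A$ is thin.

Thus the signal is at most comparable to the noise, and it occupies a vanishing part of the space. No index or compositional structure is imposed.

The following heuristic explains the result. The noise $N=X-A$ satisfies $\mathbb E[NMN]\approx\operatorname{Tr}(\Sigma M)\,V$. Its resolvent equation therefore suggests $(\lambda-X)^{-1}\approx(\lambda-A-\tau V)^{-1}$, where
$$\tau=\frac{\omega}{\lambda-\tau}+\frac{1-\omega}{\lambda}. \tag{2}$$
Adding $\tau V$ to $A$ amounts to replacing the label $y$ by $y+\tau\sqrt{D/(n\omega)}\,y^2$.

> *At the noise floor, Neural LoFi acts as its population version would on a label corrected by its own square.*

### 2.2 The outlier law

Put $\lambda_+=1+\sqrt\omega$. For $\lambda\ge\lambda_+$, the smaller root of (2) is
$$\tau(\lambda)=\frac{1-\omega}{\lambda}+\frac{u-\sqrt{u^2-4\omega}}2,\qquad u=\lambda-\frac{1-\omega}\lambda .$$
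It decreases from $\tau(\lambda_+)=1$ to $0$, and $\lambda-\tau(\lambda)>\sqrt\omega$ for $\lambda>\lambda_+$. Define the effective operator
$$H(\lambda)=A+\tau(\lambda)V .$$
Let $\lambda_i(\cdot)$ denote the $i$-th largest eigenvalue. If $\lambda_i(A+V)>\lambda_+$, let $\ell_i$ be the unique solution of $\lambda_i(H(\lambda))=\lambda$ in $(\lambda_+,\infty)$. Otherwise let $\ell_i=\lambda_+$.

Limits of random quantities are in probability, and "w.h.p." means with probability tending to one. A *test subspace* is a deterministic subspace of the degree-$q$ block of dimension $o(D)$. We identify subspaces with their orthogonal projectors.

**Theorem 1 (Outliers and eigenvectors).** Under Assumptions 1–3 the following hold.

**(i) Eigenvalues.** For every $k=o(D)$, $\ \max_{i\le k}|\lambda_i(X)-\ell_i|\to0$.

**(ii) Above threshold.** Let $U$ be a test subspace with
$$\|(A-\sqrt\omega\,\theta)U\|+\|(V-\kappa)U\|\to0,$$
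where $\theta,\kappa$ are constants and $\theta+(\kappa-1)/\sqrt\omega>1$. Let $\ell>\lambda_+$ solve $\ell=\sqrt\omega\,\theta+\kappa\tau(\ell)$. Assume that the spectrum of $H(\ell)$ compressed to $U^\perp$ stays at a positive distance from $\ell$.

Then, w.h.p., a small fixed neighborhood of $\ell$ contains exactly $\dim U$ eigenvalues of $X$, and they all converge to $\ell$. Their spectral projector $\Pi$ satisfies
$$\|\Pi U\Pi-\alpha\Pi\|\to0,\qquad\|\Pi P\Pi-\beta\Pi\|\to0,\qquad\|\Pi Q\|\to0$$
for every test subspace $Q\perp U$. With $\chi=\omega/(\ell-\tau(\ell))^2$, the constants are
$$\alpha=\frac1{1-\kappa\tau'(\ell)},\qquad \eta:=\frac\alpha\beta=\frac{1-\chi}{1+(\kappa-1)\chi}. \tag{3}$$

**(iii) Below threshold.** If $\limsup\lambda_1(A+V)<\lambda_+$, then the projector $\Pi$ onto the top $k=o(D)$ eigenvectors satisfies $\|\Pi Q\|\to0$ for every test subspace $Q$.

The same statements hold at the negative end of the spectrum, with $(X,A)$ replaced by $(-X,-A)$.

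The constant $\alpha$ is an overlap in the geometry of the kernel, while $\eta$ is the overlap seen on test data. Indeed, for a unit vector $v$ in the range of $\Pi$, the feature $\langle v,z(x)\rangle$ has variance $(\omega/D)(\beta+o(1))$. A fraction $\eta+o(1)$ of this variance lies in the functions spanned by $U$.

## 3 Lessons from the noise: emergence with and without correlation

### 3.1 A sharp criterion

Suppose that $A$ is supported on the degree-$q$ block, up to $o(1)$. By Cauchy–Schwarz this is automatic when $n\le d^{q+1-\epsilon}$. By Theorem 1, outliers then correspond to the eigenvalues above $1$ of the two matrices
$$\pm\sqrt{\frac nD}\;\mathbb E[y\phi_q\phi_q^\top]+\frac{V-I}{\sqrt\omega}.$$
On a common eigenvector of the two terms, this is criterion (1). Within the range of Assumption 2, the threshold is therefore
$$n_\star=\frac D{\rho^2}\Big(1-\frac{\kappa-1}{\sqrt\omega}\Big)_+^2 .$$

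For labels $y=\pm1$ we have $\kappa=1$, and the correlation-based picture of [1] is correct. For other labels, a feature that is large when $|y|$ is large emerges earlier, and a feature with $\kappa<1$ is delayed. When $\kappa>1+\sqrt\omega$, no correlation is needed at all.

### 3.2 Why the noise is informative: the filter performs PCA

Say that the target has information exponent at least $k^\star$ if $\mathbb E[y\phi_j]=0$ for all $j<k^\star$.

**Corollary 2 (The plateau).** Suppose Assumptions 1–2 hold, the information exponent is at least $k^\star>2q$, and $n=o(d^{k^\star-q})$. Then $\|A\|\to0$. With $\kappa_i=\max(\lambda_i(V),\lambda_+)$, the $i$-th largest and $i$-th smallest eigenvalues of $X$ equal
$$\pm\sqrt{\kappa_i\Big(1+\frac\omega{\kappa_i-1}\Big)}+o(1),$$
uniformly over $i\le k=o(D)$. An isolated eigenvalue cluster of $V$ converging to $\kappa>1+\sqrt\omega$ yields two clusters of outliers, one of each sign. Both have
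$$2\alpha=\frac{1-\omega/(\kappa-1)^2}{1+\omega/(\kappa-1)},\qquad \eta=\frac{(\kappa-1)^2-\omega}{(\kappa-1)\big(\kappa-1+\omega(\kappa+1)\big)}. \tag{4}$$

The threshold $1+\sqrt\omega$, the squared outlier and the total overlap $2\alpha$ are exactly those of the spiked covariance model [9, 10]. In that model $\omega$ is the ratio of dimension to sample size. Here it is a property of the activation, and $n$ has disappeared.

> *Below the noise floor, Neural LoFi behaves like PCA of the $y^2$-weighted covariance from $D/\omega$ samples, however many samples it is given.*

To illustrate, let $q=1$ and let $y$ depend on $x$ through a fixed number of orthonormal projections $s$. By symmetry, $V=\mathbb E[y^2ss^\top]\oplus(1+o(1))I$. Let $h_k$ be the orthonormal polynomials for the law of one coordinate. They converge to the normalized Hermite polynomials $\mathrm{He}_k$.

- For $y=h_k(s)$ with $k\ge3$, we have $\kappa=2k+1$. With linear features the population operator is zero. Yet, from $\widetilde O(d)$ samples, the span of the two leading eigenvectors has squared overlap $1-1/(2k)$ with the hidden direction.
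- For $y\propto s_1\cdots s_r$ with $r\ge3$, we have $\kappa=3$ on the whole hidden subspace. All $r$ directions emerge together.
- For any $\kappa>1$, formula (4) gives $\eta\to1$ as $\omega\to0$. A fixed activation $\sin(\nu t)$ with $\nu$ large therefore achieves any prescribed accuracy.

### 3.3 Further related work

**Spectral estimators —** The closest results concern linear features with $n/d$ fixed [5–8]. When $\omega=1$, our formulas can be obtained formally by taking raw labels and $n/d\to\infty$ in the equations of Lu and Li [5]. Their theorem, however, assumes a positive population correlation. Krzakala, Mergny and Piccolo [8] treat signed bounded weights at every fixed ratio, and their large-ratio guarantee also assumes a population spike. Theorem 1 covers nonlinear kernels, every degree $q$, and clusters of growing multiplicity. The dependence on $\omega$ and the mechanism of Section 4 have no counterpart for linear features.

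**Hierarchical models —** For Hermite features, [2] bounds projected moments and [3] locates recovery thresholds up to constants. In both works the mean drives recovery. Backward coupling [4] reaches directions invisible to the mean by modifying the label. Our results concern the unmodified forward pass.

**Beyond the information exponent —** The information exponent governs online SGD [11] and correlational queries, for which a degree-$k$ Hermite target costs $d^{k/2}$ samples [12]. Label transformations [13] and batch reuse [14, 15] remove this cost. They reach $\widetilde O(d)$ samples on polynomial targets, so Theorem 3 below is not a faster algorithm for these tasks. It shows that the spectral filter already performs such a transformation.

**Noise and covariance —** High-degree kernel components act as a ridge in regression [16, 17]. Here they produce the term $(1-\omega)/\lambda$ in (2), which lowers the emergence threshold. Maennel et al. [18] showed that training on random labels aligns weights with input principal components. This is a label-independent relative of the variance term.

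**Techniques —** We use the free comparison theory of [19, 20] and a Fock-space factorization in the spirit of Lehner [21]. A similar combination appears in [8]. Reading overlaps off perturbed eigenvalues is a standard device, used for instance in [22].

## 4 A solvable model: depth turns noisy features into exact ones

Take $q=2$, a unit vector $u$, and $s=\langle u,x\rangle$. Let
$$y=\sum_{j=k^\star}^m c_jh_j(s)+\xi,\qquad k^\star\ge5,$$
where $\xi$ is independent centered sub-Gaussian noise and $\mathbb Ey^2=1$. Put $f=\sum_jc_j\mathrm{He}_j$ and $Y=f(S)+\xi$ with $S\sim\mathcal N(0,1)$. Define
$$\kappa=\mathbb E[Y^2S^2],\qquad \kappa_2=\mathbb E[Y^2\mathrm{He}_2(S)^2].$$

We run the pipeline of [1, App. F.2], with a plain ReLU as second activation. All three steps use the same data.

1. **Filter.** Set $g(x)=\Pi z(x)$, where $\Pi$ keeps the $k_1$ eigenvectors of largest absolute eigenvalue. Take $k_1=2d$ if $\kappa_2>\lambda_+$, and $k_1=2d-2$ otherwise. These are exactly the outliers.
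2. **Lift and keep the linear component.** Set $\psi(x)=\frac1n\sum_\mu y_\mu K_2(g(x),g(x_\mu))$. Here $K_2(g,g')=\mathbb E_r[\langle r,g\rangle_+\langle r,g'\rangle_+]$, with $r$ standard Gaussian.
3. **Read out.** Let $\hat f$ be the least-squares fit of $y$ by a polynomial of degree $m$ in $\psi$.

**Theorem 3 (Exact learning from noise).** Suppose Assumptions 1–2 hold, $n=o(d^{k^\star-2})$ and $\kappa>1+\sqrt\omega$. With $\beta,\eta$ given by (3)–(4), put
$$\Psi(s)=\sqrt{\eta s^2+1-\eta},\qquad \varrho^2=4\omega\beta/d .$$

**(i)** The filtered representation encodes $|s|$ exactly:
$$\mathbb E_x\big(\|g(x)\|/\varrho-\Psi(s)\big)^2\to0 .$$

**(ii)** If $\mathbb E[f(S)\Psi(S)]\neq0$, the network learns the even part of the target:
$$\mathbb E_x\big(\hat f(x)-f_{\rm even}(s)\big)^2\to0 .$$

For $y=h_k(s)$ with $k\ge6$ even, the conditions on $\kappa$ and $\Psi$ hold for every $\omega$. The test error then vanishes with $n=d^2\,\mathrm{polylog}\,d$ samples.

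The mechanism is as follows. In the quadratic block, $V$ has eigenvalue $\kappa$ on all the products $s\langle w,x\rangle$ with $w\perp u$. About $2d$ outliers appear. Each is such a product, mixed with a fraction $1-\eta$ of noise. Their squared norm averages out both the factors $\langle w,x\rangle$ and the noise, and leaves a function of $s^2$. The ReLU kernel then reads this norm.

If the first activation is purely quadratic, then $\mathbb E\widehat C=0$ exactly. Everything the network learns is then carried by the sampling fluctuations of its first operator.

> *A layer need not expose any low-degree correlation. Many features selected by the noise can together encode an exact intermediate variable.*

## 5 Conclusion

The correlation criterion of Neural LoFi is one term of an exact law. The other term comes from the variance of the label-weighted operator. It is amplified by the nonlinearity of the lift, and it can be the only source of learning.

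Our results are asymptotic and assume spherical inputs and infinite width. They do not cover the window $n\asymp D$. Theorem 3 recovers only the even part of the target, because its feature depends on $s$ through $|s|$. The extension to anisotropic data seems especially relevant, since there $V$ is nontrivial even for binary labels.

## References

1. Y. Dandi, M. Vilucchio, L. Arnaboldi, H. Tabanelli, F. Krzakala. Deep learning as neural low-degree filtering. arXiv:2605.13612.
2. H. Tabanelli, Y. Dandi, L. Pesce, F. Krzakala. Deep learning of compositional targets with hierarchical spectral methods. arXiv:2602.10867.
3. A. Wortsman Zurich, H. Tabanelli, Y. Dandi, F. Krzakala, B. Loureiro. Scaling laws from sequential feature recovery. arXiv:2605.14567.
4. Y. Dandi, M. Vilucchio, H. Tabanelli, F. Krzakala. Neural LoFi with backward coupling. arXiv:2610.32849.
5. Y. M. Lu, G. Li. Phase transitions of spectral initialization for high-dimensional nonconvex estimation. *Inf. Inference*, 2020.
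6. M. Mondelli, A. Montanari. Fundamental limits of weak recovery with applications to phase retrieval. *Found. Comput. Math.*, 2019.
7. F. Kovačević, Y. Zhang, M. Mondelli. Spectral estimators for multi-index models. COLT, 2025.
8. F. Krzakala, P. Mergny, V. Piccolo. Spectral phase transitions in Gaussian multi-index models. arXiv:2608.12183.
9. J. Baik, G. Ben Arous, S. Péché. Phase transition of the largest eigenvalue for nonnull complex sample covariance matrices. *Ann. Probab.*, 2005.
10. D. Paul. Asymptotics of sample eigenstructure for a large dimensional spiked covariance model. *Statist. Sinica*, 2007.
11. G. Ben Arous, R. Gheissari, A. Jagannath. Online stochastic gradient descent on non-convex losses from high-dimensional inference. *JMLR*, 2021.
12. A. Damian, J. D. Lee, M. Soltanolkotabi. Neural networks can learn representations with gradient descent. COLT, 2022.
13. A. Damian, L. Pillaud-Vivien, J. D. Lee, J. Bruna. Computational-statistical gaps in Gaussian single-index models. COLT, 2024.
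14. Y. Dandi, E. Troiani, L. Arnaboldi, L. Pesce, L. Zdeborová, F. Krzakala. The benefits of reusing batches for gradient descent in two-layer networks. ICML, 2024.
15. J. D. Lee, K. Oko, T. Suzuki, D. Wu. Neural network learns low-dimensional polynomials with SGD near the information-theoretic limit. NeurIPS, 2024.
16. N. El Karoui. The spectrum of kernel random matrices. *Ann. Statist.*, 2010.
17. B. Ghorbani, S. Mei, T. Misiakiewicz, A. Montanari. Linearized two-layers neural networks in high dimension. *Ann. Statist.*, 2021.
18. H. Maennel et al. What do neural networks learn when trained with random labels? NeurIPS, 2020.
19. A. Bandeira, M. Boedihardjo, R. van Handel. Matrix concentration inequalities and free probability. *Invent. Math.*, 2023.
20. T. Brailovskaya, R. van Handel. Universality and sharp matrix concentration inequalities. *GAFA*, 2024; arXiv:2201.05142.
21. F. Lehner. Computing norms of free operators with matrix coefficients. *Amer. J. Math.*, 1999.
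22. A. Bandeira, G. Cipolloni, D. Schröder, R. van Handel. Matrix concentration inequalities and free probability II. arXiv:2406.11453.
23. W. Beckner. Sobolev inequalities, the Poisson semigroup, and analysis on the sphere $S^n$. *PNAS*, 1992.
24. Y. Cho, L. Saul. Kernel methods for deep learning. NeurIPS, 2009.

## Appendix A. Proof of the outlier law

We use the Poincaré and Lévy inequalities on the sphere, the matrix Chernoff bound, and the following result.

**Theorem A** ([20, §2.3.2], sharp matrix concentration). Let $Z=Z_0+\sum_\mu Z_\mu$ be a self-adjoint $p\times p$ matrix, with $Z_0$ deterministic and the $Z_\mu$ independent and centered, $\|Z_\mu\|\le R$. Put $\sigma^2=\|\mathbb E(Z-Z_0)^2\|$, and let $v^2$ be the norm of the covariance matrix of the entries of $Z$. Write the Gaussian matrix with the same mean and covariance as $Z_0+\sum_ig_iA_i$. Set $Z_{\rm free}=Z_0\otimes1+\sum_iA_i\otimes s_i$, with $(s_i)$ free standard semicircular variables. With probability at least $1-2pe^{-t}$, every eigenvalue of $Z$ is within
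$$C\big(\sqrt{v\sigma}\,(\log p)^{3/4}+v\sqrt t+R^{1/3}\sigma^{2/3}t^{2/3}+Rt\big)$$
of the spectrum of $Z_{\rm free}$.

We have bounded the parameter $\sigma_*$ of [20] by $v$.

### A.1 Reductions

The conclusions of Theorem 1 are stable under $o(1)$ perturbations in operator norm. We use this twice.

**Bounded labels.** Let $b=(\log d)^{2\gamma}$. Assumption 2 gives $\mathbb P(|y|>b)\le e^{-c\log^2d}$. Replacing $y$ by $y\mathbf 1_{|y|\le b}$ leaves the sample unchanged w.h.p. It changes $A$, $V$, $\mathbb Ey$ and $\mathbb Ey^2$ by less than any power of $1/d$. So assume $|y|\le b$.

Hypercontractivity [23] gives $\|\langle a,\phi_q\rangle\|_{L^4}\le3^{q/2}\|a\|$, so $\|V\|=O(1)$. Also $\|\Sigma\|\le1/D$ and $\|(I-P)\Sigma\|\le1/D_{q+1}=O(1/(dD))$. By Cauchy–Schwarz on the off-diagonal blocks,
$$\frac D{\omega_q}\,\mathbb E[y^2zz^\top]=V+o(1). \tag{5}$$

**Finite dimension.** Let $P_J$ project onto the degrees at most $J=\lceil\log d\rceil$. Its rank $p$ satisfies $\log p=O(\log^2d)$. The Lipschitz bound implies $\sum_jj\omega_j\le L^2$, by computing $\mathbb E\|\nabla z\|_F^2$.

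Let $K_>$ be the Gram matrix of the vectors $(I-P_J)z(x_\mu)$. Its diagonal entries are at most $L^2/J$. Its off-diagonal part has expected squared Frobenius norm at most $n^2/D_{J+1}\to0$. Hence $\|K_>\|\to0$. Matrix Chernoff on the range of $P_J$, together with (5), now gives w.h.p.
$$\Big\|\sum_\mu y_\mu^2z_\mu z_\mu^\top\Big\|+\Big\|\sum_\mu z_\mu z_\mu^\top\Big\|=O(n/D), \tag{6}$$
where $z_\mu=z(x_\mu)$. Consequently
$$\|(I-P_J)X\|\le C\sqrt{D/n}\;\|K_>\|^{1/2}\sqrt{n/D}\to0 .$$
Also $\|(I-P_J)A\|\le Cb\sqrt{n/D_{J+1}}\to0$. We may thus replace $z$ by $P_Jz$. After this, $\|z\|\le1$ and $\operatorname{Tr}\Sigma\to1$.

Finally, let $W_\mu=y_\mu(z_\mu z_\mu^\top-\Sigma)$ and
$$N=\sqrt{\frac D{n\omega_q}}\sum_\mu(W_\mu-\mathbb EW_\mu).$$
Then $X-A-N=\sqrt{nD/\omega_q}\,(\bar y-\mathbb Ey)\Sigma$, which has norm $O_{\mathbb P}(D^{-1/2})$. It suffices to study $A+N$.

### A.2 The covariance of the noise

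**Lemma 4.** The operator $V-P$ is thin. Uniformly over symmetric $M$,
$$\mathcal S(M):=\mathbb E[NMN]=\operatorname{Tr}(\Sigma M)\,V+o(\|M\|).$$
For $N$, the error in Theorem A with $t=2\log p$ tends to zero.

*Proof.* The function $z^\top Mz$ has mean $\operatorname{Tr}(\Sigma M)$. Its gradient has norm at most $2L\|Mz\|/\sqrt d$. Taking $M=V-P$ and using Poincaré's inequality,
$$\operatorname{Tr}\Sigma(V-P)^2=\operatorname{Cov}(y^2,z^\top Mz)+o(1)=O(d^{-1/2})+o(1).$$

Next expand $\mathcal S(M)$. The terms that contain $\Sigma$ or $\mathbb EW_\mu$ have norm $O(b^2\|M\|/D)$. The remaining term is $(D/\omega_q)\mathbb E[y^2(z^\top Mz)zz^\top]$. By Lévy's inequality,
$$|z^\top Mz-\operatorname{Tr}(\Sigma M)|\le\|M\|\log d/\sqrt d$$
outside an event of probability $O(e^{-c\log^2d})$. Since $y^2zz^\top\succeq0$, equation (5) gives the claimed formula.

In particular $\sigma=O(1)$. Clearly $R=O(b\sqrt{D/n})=O(\log^{-9/2}d)$. For $\|M\|_F\le1$, Poincaré's inequality gives
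$$\operatorname{Var}\operatorname{Tr}(MN)\le CDb^2\operatorname{Var}(z^\top Mz)\le\frac{CDb^2}d\,\mathbb E\|Mz\|^2\le\frac{Cb^2}d .$$
So $v=O(b/\sqrt d)$, and all four error terms vanish. ∎

Since $\|N_{\rm free}\|\le2\sigma$, it follows that $\|N\|=O(1)$ w.h.p.

### A.3 Where there is no spectrum

**Lemma 5.** Let $\Delta$ be thin. Let $a,\tau$ and $\lambda\ne0$ be fixed reals with
$$\tau=\frac\omega{\lambda-a-\tau}+\frac{1-\omega}\lambda,\qquad \chi:=\frac\omega{(\lambda-a-\tau)^2}<1. \tag{7}$$
Suppose that $\lambda$ stays at a positive distance from the spectrum of $aP+\Delta+\tau V$. Then, for some $c>0$, w.h.p. $\lambda$ is at distance at least $c$ from the spectrum of $Z=aP+\Delta+N$.

*Proof.* Put $G=(\lambda-aP-\Delta-\tau V)^{-1}$ and $G_0=(\lambda-(a+\tau)P)^{-1}$. Both are bounded, and $G-G_0=G_0\Delta'G$ with $\Delta'=\Delta+\tau(V-P)$ thin. Since $G_0$ commutes with $\Sigma$, we get $\|\Sigma^{1/2}(G-G_0)\|_F\to0$. Hence, by (7) and the thinness of $V-P$,
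$$\operatorname{Tr}(\Sigma G)\to\tau,\qquad\operatorname{Tr}(\Sigma GVG)\to\chi .$$

Realize $s_i=l_i+l_i^*$ by creation operators on the full Fock space, so that $l_i^*l_j=\delta_{ij}$. Put $\Lambda=\sum_iA_i\otimes l_i$. Then $\Lambda^*M\Lambda=\mathcal S(M)$, where matrices $M$ are identified with $M\otimes1$. By Lemma 4, $\mathcal S(G)=\tau V+o(1)$. Therefore
$$(1-G\Lambda)^*\,G^{-1}\,(1-G\Lambda)=G^{-1}+\mathcal S(G)-\Lambda-\Lambda^*=\lambda-Z_{\rm free}+o(1). \tag{8}$$

Let $\mathcal T(M)=\mathcal S(GMG)$. For each fixed $j$, Lemma 4 gives
$$\big((G\Lambda)^j\big)^*(G\Lambda)^j=\mathcal T^j(I)=\operatorname{Tr}(\Sigma G^2)\,\chi^{j-1}V+o(1).$$
As $\chi<1$, some fixed $j$ makes $\|(G\Lambda)^j\|\le1/2$ for all large $d$. Thus $1-G\Lambda$ has a uniformly bounded inverse. By (8), so does $\lambda-Z_{\rm free}$. Theorem A concludes the proof. ∎

Eigenvalues are 1-Lipschitz in operator norm. By a finite cover, the conclusion therefore holds simultaneously over any compact set of values of $\lambda$, or of a scalar coefficient in $\Delta$, on which the hypotheses hold.

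### A.4 Counting the outliers

Let $\#(M,\lambda)$ be the number of eigenvalues of $M$ above $\lambda$.

**Lemma 6.** Let $\Delta$ be thin, and fix $\lambda>\lambda_+$ and $0<\delta<\sqrt\omega$. With $H=\Delta+\tau(\lambda)V$, w.h.p.
$$\#(H,\lambda+\delta)\le\#(\Delta+N,\lambda)\le\#(H,\lambda-\delta).$$

*Proof.* Write $H=\tau P+\Delta'$ with $\Delta'$ thin. Let $F$ be the spectral projector of $H$ on $(\lambda-\delta,\infty)$. Then
$$(\lambda-\delta)\|\Sigma^{1/2}F\|_F\le\|\Sigma^{1/2}HF\|_F\le\tau\|\Sigma^{1/2}F\|_F+o(1).$$
Since $\lambda-\delta>\tau$, the projector $F$ is thin.

For the upper bound, take a constant $T\ge\|H\|$. Because $V\succeq0$ and $\tau$ decreases, $\Delta-TF+\tau(\lambda')V\preceq\lambda-\delta$ for all $\lambda'\ge\lambda$. By Lemma 5, w.h.p. $\Delta-TF+N$ has no eigenvalue above $\lambda$. Adding $TF$ creates at most $\operatorname{rank}F$ of them.

For the lower bound, write $F=F_0+F_+$, where $F_+$ corresponds to $(\lambda+\delta,\infty)$. Put $Z_t=\Delta-2\delta F_0+tF_++N$. The operator $H-2\delta F_0+tF_+$ has no spectrum in $(\lambda-\delta,\lambda+\delta)$ for $t\ge0$. By Lemma 5, w.h.p. no eigenvalue of $Z_t$ equals $\lambda$ for any $t\in[0,T]$. Hence $\#(Z_t,\lambda)$ is constant on this interval. For a large constant $T$, it is at least $\operatorname{rank}F_+$. Finally, $Z_0\preceq\Delta+N$. ∎

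**Proof of Theorem 1(i).** The function $\lambda_i(H(\lambda))$ is nonincreasing in $\lambda$. By Lemma 6, $\ell_i>\lambda+\delta$ implies $\lambda_i(A+N)>\lambda$, and $\ell_i\le\lambda-\delta$ implies $\lambda_i(A+N)\le\lambda$. Using a finite grid of values of $\lambda$, we obtain
$$\sup_i\big|\max(\lambda_i(A+N),\lambda_+)-\ell_i\big|\to0. \tag{9}$$
This argument applies to any thin operator in place of $A$.

It remains to show that $\lambda_k(A+N)\ge\lambda_+-o(1)$. Let $\Delta=-|A|-|V-P|$. It is thin, and it satisfies $\Delta\preceq A$ and $\Delta+\tau V\preceq\tau P$ for $\tau\in[0,1]$.

The matrix $P(\Delta^2+(V-P)^2)P$ has trace $o(D)$. Its bottom $2k$ eigenvectors in the degree-$q$ block span a test subspace $Q$ with $\|\Delta Q\|+\|(V-P)Q\|\to0$. For $t>\sqrt\omega$, equation (9) shows that the top $2k$ eigenvalues of $\Delta+tQ+N$ converge to the solution $\ell(t)$ of $\ell-\tau(\ell)=t$. As $t\downarrow\sqrt\omega$, we have $\ell(t)\to\lambda_+$ and $\ell'(t)\to0$, because $\tau'\to-\infty$ at the edge.

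The average $\Phi(t)$ of the top $2k$ eigenvalues is convex in $t$. So for $\sqrt\omega<t<t'$,
$$\Phi(0)\ge\Phi(t)-t\,\frac{\Phi(t')-\Phi(t)}{t'-t}.$$
Let $d\to\infty$, then $t'\downarrow t$, then $t\downarrow\sqrt\omega$. This gives $\Phi(0)\ge\lambda_+-o(1)$. On the other hand, $\lambda_1(\Delta+N)\le\lambda_++o(1)$ by (9), and $\Phi(0)\le\frac12(\lambda_1+\lambda_k)(\Delta+N)$. Hence
$$\lambda_k(A+N)\ge\lambda_k(\Delta+N)\ge\lambda_+-o(1). \qquad∎$$

### A.5 Eigenvectors

**Proof of Theorem 1(ii).** Up to $o(1)$, the operator $H(\lambda)-\lambda$ is block diagonal with respect to $U\oplus U^\perp$. On $U$ it is a scalar that changes sign at $\ell$. On $U^\perp$ it is uniformly invertible for $\lambda$ near $\ell$. Lemma 6 at $\lambda=\ell\pm\epsilon$, for every small $\epsilon$, gives the number and the location of the eigenvalues.

Now let $M$ be one of $U$, $Q$, $P$. Then $M=aP+(\text{thin})$ and $MU=eU$, with $(a,e)=(0,1)$, $(0,0)$, $(1,1)$ respectively. Replace $a$ by $ta$ in (7). Since $\chi<1$, this equation has a smooth solution $\tau(\lambda,t)$ near $(\ell,0)$, and there
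$$\partial_\lambda\tau=\tau'(\ell)=-\frac{\chi+(1-\omega)/\ell^2}{1-\chi},\qquad\partial_t\tau=\frac{a\chi}{1-\chi}. \tag{10}$$

Fix a small $t$. For $\lambda$ near $\ell$, the operator $A+tM+\tau(\lambda,t)V-\lambda$ remains uniformly invertible on $U^\perp$. On $U$ it equals $\sqrt\omega\,\theta+te+\kappa\tau(\lambda,t)-\lambda$, up to $o(1)$. By Lemma 5, all eigenvalues of $X+tM$ near $\ell$ converge to the root $\ell(t)$ of this expression.

The cluster of $X$ at $\ell$ has vanishing width and a gap of order one. By first-order perturbation theory, these same eigenvalues are
$$\ell+t\,\nu_i+O(t^2)+o(1),$$
with dimension-free constants, where the $\nu_i$ are the eigenvalues of $\Pi M\Pi$ on the range of $\Pi$. Letting $d\to\infty$ and then $t\to0$ gives
$$\|\Pi M\Pi-\ell'(0)\Pi\|\to0,\qquad \ell'(0)=\frac{e+\kappa a\chi/(1-\chi)}{1-\kappa\tau'(\ell)} .$$
The three choices of $M$ yield $\alpha$, $0$ and $\beta$. ∎

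**Proof of Theorem 1(iii).** For a small fixed $t>0$ we still have $\lambda_1(A+tQ+V)<\lambda_+$. So $\lambda_1(X+tQ)\to\lambda_+$ by part (i). Every unit vector $v$ in the range of $\Pi$ satisfies
$$t\|Qv\|^2\le\lambda_1(X+tQ)-\lambda_k(X)\to0. \qquad∎$$

## Appendix B. Proof of Corollary 2

Let $K(x,x')=\langle z(x),z(x')\rangle$. For an independent copy $(x',y')$,
$$\|\mathbb E\widehat C\|_F^2=\mathbb E[yy'K(x,x')^2].$$
The kernel $K^2$ is positive semidefinite, rotation invariant and equal to one on the diagonal. Its eigenvalue on harmonics of degree $j$ is therefore at most $1/D_j$. The function $\mathbb E[y\mid x]$ has norm at most one and no component of degree below $k^\star$. It follows that
$$\|A\|^2\le\frac{nD}{\omega_qD_{k^\star}}=O\big(n/d^{k^\star-q}\big)\to0 .$$

Theorem 1 now applies at both ends of the spectrum with $\theta=0$. Substituting $\tau=\ell/\kappa$ in (2) gives
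$$\ell^2=\kappa\Big(1+\frac\omega{\kappa-1}\Big),\qquad\chi=\frac{\omega\kappa}{(\kappa-1)(\kappa-1+\omega)} .$$
By (10), $1-\kappa\tau'(\ell)=2/(1-\chi)$. Inserting these values in (3) gives (4). ∎

## Appendix C. Proof of Theorem 3

### C.1 The outliers

Identify the degree-two block with traceless symmetric matrices. Then $Pz(x)=c(xx^\top-I)$, where $c^2=\omega_2/(d^2-d)$. Write $x=su+\sqrt{d-s^2}\,w$, where $w$ is a uniform unit vector in $u^\perp$, independent of $s$. With $I_\perp=I-uu^\top$, we have $Pz=z^{(0)}+z^{(1)}+z^{(2)}$, where
$$\begin{aligned}
z^{(0)}&=c(d-s^2)\Big(ww^\top-\frac{I_\perp}{d-1}\Big),\\
z^{(1)}&=cs\sqrt{d-s^2}\,(uw^\top+wu^\top),\\
z^{(2)}&=c(s^2-1)\Big(uu^\top-\frac{I_\perp}{d-1}\Big).
\end{aligned}$$

These vectors lie in orthogonal subspaces $U_0,U_1,U_2$, of dimensions $D-d$, $d-1$ and $1$. The subspaces are inequivalent irreducible representations of the orthogonal maps fixing $u$. Hence $V$ is scalar on each of them, with value $\mathbb E[y^2\|z^{(i)}\|^2]/\mathbb E\|z^{(i)}\|^2$. The three values converge to $1$, $\kappa$ and $\kappa_2$.

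By Corollary 2, the $k_1$ leading absolute eigenvalues are separated from the others by a gap of order one, w.h.p. Apply Theorem 1(ii) at both ends to $U_1$, and also to $U_2$ if $\kappa_2>\lambda_+$. If $\kappa_2=\kappa$, apply it to their sum. This gives
$$\frac{\operatorname{Tr}\Pi U_1}{2d}\to\alpha,\qquad\frac{\operatorname{Tr}\Pi U_0}{2d}\to\beta-\alpha,\qquad\|\Pi Q\|\to0 \tag{11}$$
for every test subspace $Q\subset U_0$. These quantities are bounded, so they also converge in every $L^p$.

### C.2 The norm on a test point

Let $\Gamma(x)=\|\Pi z(x)\|/\varrho$, and recall that $\varrho^2\asymp1/d$. Two parts of $z$ are negligible:
$$\mathbb E_x\|\Pi(I-P)z\|^2\le k_1/D_3=O(d^{-2}),\qquad\mathbb E_x\|z^{(2)}\|^2=O(d^{-2}).$$
It therefore suffices to study $\Gamma'=\|\Pi(z^{(0)}+z^{(1)})\|/\varrho$.

Condition on the training data and on $s$. The vector $z^{(0)}$ is even in $w$ and isotropic in $U_0$. The vector $z^{(1)}$ is odd in $w$ and isotropic in $U_1$. Therefore
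$$\mathbb E_w\Gamma'^2=\frac1{\varrho^2}\Big(\|z^{(1)}\|^2\,\frac{\operatorname{Tr}\Pi U_1}{d-1}+\|z^{(0)}\|^2\,\frac{\operatorname{Tr}\Pi U_0}{D-d}\Big).$$
Here $\|z^{(1)}\|^2\sim2\omega s^2/d$, $\|z^{(0)}\|^2\to\omega$ and $D\sim d^2/2$. By (11), $\mathbb E_w\Gamma'^2-\Psi(s)^2\to0$ in $L^1$.

To bound the variance, let
$$Q_w=\{ww'^\top+w'w^\top:\ w'\perp u,w\}\subset U_0 .$$
This subspace has dimension $d-2$. The derivative of $z^{(0)}$ along a unit tangent vector at $w$ lies in $Q_w$ and has bounded norm. The derivative of $z^{(1)}$ has norm $O(|s|/\sqrt d)$. The Poincaré constant of the unit sphere in $u^\perp$ is $1/(d-2)$, so
$$\operatorname{Var}_w\Gamma'\le C\big(\mathbb E_w\|\Pi Q_w\|^2+s^2/d\big).$$
Since (11) holds along every deterministic sequence $w$, we have $\sup_w\mathbb E\|\Pi Q_w\|^2\to0$. Thus the variance tends to zero in $L^1$. We conclude that $\mathbb E(\Gamma-\Psi(s))^2\to0$, where the expectation is over both the data and $x$. This proves (i).

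For every realization of $\Pi$, the function $\Gamma$ is $O(1)$-Lipschitz and $\mathbb E_x\Gamma^2\le k_1\|\Sigma\|/\varrho^2=O(1)$. By Lévy's inequality all its moments are uniformly bounded. Hence the convergence holds in every $L^p$.

### C.3 The norm on the training points

Let $X^{(\mu)}$, $\Pi^{(\mu)}$ and $\Gamma^{(\mu)}$ be computed without sample $\mu$, keeping the same normalization. Then
$$X-X^{(\mu)}=\epsilon_\mu z_\mu z_\mu^\top,\qquad\max_\mu|\epsilon_\mu|=O\big(b\sqrt{D/n}\big)\to0\quad\text{w.h.p.}$$
So the spectral gap of $X$ is inherited by all the $X^{(\mu)}$ at once. The two projectors have equal rank, and the Davis–Kahan bound in Frobenius norm gives
$$\|\Pi-\Pi^{(\mu)}\|_F\le C\|(X-X^{(\mu)})\Pi^{(\mu)}\|_F=C|\epsilon_\mu|\,\|\Pi^{(\mu)}z_\mu\| .$$
As $\|z_\mu\|=1$, it follows that $\Gamma(x_\mu)=(1+o(1))\Gamma^{(\mu)}(x_\mu)$, uniformly in $\mu$. The point $x_\mu$ is a test point for $\Gamma^{(\mu)}$. By Section C.2 and Markov's inequality, for every fixed $p$,
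$$\frac1n\sum_\mu|\Gamma(x_\mu)-\Psi(s_\mu)|^p\to0. \tag{12}$$

### C.4 The second layer and the readout

The ReLU kernel is $K_2(g,g')=\|g\|\|g'\|\,\mathsf k(t)$, where $t$ is the cosine of the angle between $g$ and $g'$, and [24]
$$\mathsf k(t)=\frac{\sqrt{1-t^2}+(\pi-\arccos t)\,t}{2\pi}.$$
Since $\mathsf k(0)=1/(2\pi)$ and $0\le\mathsf k'\le1/2$,
$$\Big|K_2(g,g')-\frac{\|g\|\|g'\|}{2\pi}\Big|\le\frac12|\langle g,g'\rangle| .$$
We have $\langle g(x),g(x_\mu)\rangle=\langle g(x),z_\mu\rangle$. By Cauchy–Schwarz and (6), w.h.p. and uniformly in $x$,
$$\Big|\psi(x)-\frac{\|g(x)\|}{2\pi n}\sum_\mu y_\mu\|g(x_\mu)\|\Big|\le\frac{C\|g(x)\|}{\sqrt D}=o(\varrho)\,\|g(x)\| .$$
Together with (12), this gives, uniformly in $x$,
$$\psi(x)=\varrho^2\,\Gamma(x)\,(c_\star+o(1)),\qquad c_\star=\frac{\mathbb E[f(S)\Psi(S)]}{2\pi}.$$

If $c_\star\ne0$, then $\psi/(c_\star\varrho^2)-\Psi(s)\to0$ in every $L^p$, under both the empirical and the test distribution. The polynomial fit is invariant under rescaling $\psi$. Its normal equations therefore converge to those of the regression of $f(S)$ on $1,\Psi(S),\dots,\Psi(S)^m$. The limiting Gram matrix is nonsingular, because $\eta>0$.

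This span contains every even polynomial in $S$ of degree at most $m$, and it is orthogonal to every odd function. The limiting fit is thus $f_{\rm even}$. Convergence of the coefficients and of the features proves (ii).

### C.5 Hermite targets

For $f=\mathrm{He}_k$ and no noise, the three-term recurrence gives $\kappa=2k+1>2\ge1+\sqrt\omega$. For even $k$ and $a>0$,
$$\mathbb E\big[\mathrm{He}_k(S)e^{-aS^2}\big]=\frac{(k-1)!!}{\sqrt{k!\,(1+2a)}}\Big(\frac{-2a}{1+2a}\Big)^{k/2},$$
whose sign does not depend on $a$. Apply the identity
$$\sqrt t=\frac1{2\sqrt\pi}\int_0^\infty(1-e^{-at})\,a^{-3/2}\,da$$
with $t=\eta S^2+1-\eta$. Since $\mathbb E\,\mathrm{He}_k(S)=0$, this expresses $\mathbb E[\mathrm{He}_k(S)\Psi(S)]$ as the integral of a nonzero function of constant sign. Hence $c_\star\neq0$. ∎
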